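\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{crlry}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmtn}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\mathcal{R}}
\title{Asymptotic Bayes optimality under sparsity for exchangeable test statistics with an unknown null distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Roy and Bhandari established asymptotic Bayes optimality under sparsity (ABOS) for equicorrelated normal statistics with known parameters. They left open non-Gaussian noise and unknown parameters. We treat both at once, for every noise vector with a Schur-concave density. This class contains all exchangeable densities with convex level sets and all their mixtures, including equicorrelated normal, Subbotin and multivariate $t$ noise. We give one explicit rule that is told nothing about the null distribution, the dependence or the signals. It controls the false discovery rate in finite samples whenever at least half of the $m$ hypotheses are null. For signal proportion $p\geq 1/m$, fixed losses and any effect density unimodal at zero, its Bayes risk exceeds that of the oracle knowing the whole joint law by $O(mp\log\log(1/p)/\log(1/p))$, uniformly over the class. The rule is therefore ABOS, and at $p=1/m$ no rule has a better uniform rate. The Gaussian decomposition into independent variables is replaced by a distribution-free inequality for order statistics. We also show that the Benjamini--Hochberg procedure on centred statistics is ABOS for all exchangeable log-concave noise when $mp\geq m^{1/2+c}$, and that the exponent $1/2$ cannot be lowered.
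\end{abstract}

\section{Introduction:}
When thousands of hypotheses are tested together, the statistics are usually dependent and their null distribution is seldom known exactly \cite{Efron}. Both difficulties affect the two usual aims of multiple testing. The frequentist aim is to control an error rate such as the false discovery rate ($FDR$), as the procedure $BH$ of \cite{BH} does. The Bayesian aim is to minimise an expected loss. Bogdan et al.\ \cite{Bogdan} linked the two by proving that, for independent normal statistics with sparse signals, $BH$ attains the risk of the Bayes oracle to first order. This property is called ABOS.

For independent statistics with a known null, optimality results have since been obtained beyond the normal family \cite{NR,ACR}. Under dependence, Roy and Bhandari \cite{RB} treated equicorrelated normal statistics by subtracting the sample mean, and Ghosh and Chakrabarti \cite{GC} treated normal statistics with a known one-factor covariance. Both papers write the noise as a common factor plus independent errors. In \cite{RB} the lack of such a decomposition is named as the obstacle to a non-Gaussian theory, and the case of unknown variance and correlation is also left open.

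Existing methods for an unknown null ask for other information. They use independence and symmetry about a known point \cite{BC,AC}, a separate sample of nulls \cite{Bates,MR}, or a parametric null family \cite{Efron,RV}.

In this paper we show that none of this information is needed if the joint density of the noise is Schur-concave. A single rule then controls the $FDR$ in finite samples and attains the risk of the Bayes oracle. The noise need not be symmetric, have moments, or be conditionally independent given a factor. To our knowledge this is the first ABOS result for dependent non-Gaussian statistics.

The main tool is Lemma \ref{key}, which extrapolates from interior spacings to the tail. For independent samples with increasing hazard rate, extrapolation of this kind goes back to \cite{HK,BP}, and Schur-concavity was proposed as an exchangeable form of that property in \cite{BM}. The shape of our rule recalls Tukey's fences and letter values \cite{Tukey}. Our bound on the oracle uses the classical transposition argument of \cite{Eaton,HPS}.

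Section \ref{s2} gives the model and Lemma \ref{key}. Section \ref{s3} defines the rule, proves the main risk bound (Theorem \ref{main}) and shows that its rate is optimal. Section \ref{s4} proves $FDR$ control and examines how far the centred $BH$ procedure of \cite{RB} extends. Section \ref{s5} discusses limitations.

\section{Setup and assumptions:}\label{s2}
We observe
\[
X_i=\mu_i+\epsilon_i,\qquad \mu_i=\theta_i\xi_i,\qquad i=1,\dots,m .
\]
The $\theta_i$ are iid Bernoulli$(p)$, the effects $\xi_i$ are iid with density $\gamma$, and the vectors $\theta,\xi,\epsilon$ are independent. We test $H_{0i}:\theta_i=0$ against $H_{Ai}:\theta_i=1$. For any vector $z$, we write $z_{[1]}\geq z_{[2]}\geq\cdots$ for its coordinates in decreasing order.

\begin{defn}
A density $f$ on $\mathbb R^m$ is \emph{Schur-concave} if it is invariant under permutations of the coordinates and
\begin{equation}\label{pinch}
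f(x_1-h,x_2+h,x_3,\dots,x_m)\geq f(x)\qquad\text{whenever }0\leq h\leq x_1-x_2 .
\end{equation}
\end{defn}

We assume throughout that $\epsilon$ has such a density. The point on the left of \eqref{pinch} is a convex combination of $x$ and a permutation of $x$, so every exchangeable density with convex upper level sets qualifies. The class is closed under mixing, passing to a subvector and $\epsilon\mapsto-\epsilon$. In particular it contains:
\begin{itemize}
\item all nonsingular equicorrelated normal, multivariate $t$ and elliptical Subbotin laws;
\item all exchangeable log-concave densities;
\item all vectors that are conditionally iid from a random log-concave density, such as Subbotin errors of index at least one with a common random location and scale.
\end{itemize}
The model of \cite{RB} is the case $\gamma=N(0,\tau^2)$ with equicorrelated normal $\epsilon$, their null effects $N(0,\sigma_0^2)$ being counted as noise.

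Let $K=\sum_i\theta_i$. For a given rule, let $R$, $V$ and $W$ be the numbers of rejections, false rejections and missed signals. Its Bayes risk is $\Risk=\delta_0\E V+\delta_A\E W$. The oracle risk $\Risk_{opt}$ is the minimum over all rules, which may use the whole vector $X$ and all of $f,p,\gamma$. A rule is ABOS if $\Risk/\Risk_{opt}\to1$.

The following lemma takes the place of the decomposition in \cite{RB}. It says that raising a threshold by the spacing $z_{[a]}-z_{[b]}$ leaves at most a fraction of about $a/b$ of the exceedances.

\begin{lma}\label{key}
Let $z\in\mathbb R^n$ have a Schur-concave density. Let $2\leq s\leq a<b\leq n$ and $N=\#\{i:z_i>z_{[s]}+z_{[a]}-z_{[b]}\}$. Then for $1\leq j\leq\min(s-1,b-a-1)$,
\[
\E\binom Nj\leq\binom{s-1}{j}\Big(\frac{a+j-1}{b-a-j}\Big)^j .
\]
\end{lma}
\begin{proof}
Write $(x)_j=x(x-1)\cdots(x-j+1)$. Let $A$ be the event that $z_1,\dots,z_j$ are counted by $N$ and that $z_{j+1},\dots,z_{2j}$ lie strictly between $z_{[b]}$ and $z_{[a]}$. By exchangeability,
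\[
\Prob(A)=\E[(N)_j]\,(b-a-1)_j/(n)_{2j}.
\]
Let $w_1>w_2>\cdots$ be the ordered values of $z_{2j+1},\dots,z_n$, and put $h=w_{a-j}-w_{b-2j}$. On $A$ we have $z_{[s]}=w_{s-j}$, $z_{[a]}=w_{a-j}$ and $z_{[b]}=w_{b-2j}$.

Subtract $h$ from $z_1,\dots,z_j$ and add it to $z_{j+1},\dots,z_{2j}$. This is a bijection preserving Lebesgue measure, because $h$ depends only on the coordinates that do not move. On $A$ we have $z_i-z_{j+i}>h$ for $i\leq j$, so by \eqref{pinch} the map does not decrease the density. It sends $A$ into
\[
A'=\{z_1,\dots,z_j>w_{s-j},\ \ z_{j+1},\dots,z_{2j}>w_{a-j}\}.
\]
Hence $\Prob(A)\leq\Prob(A')$. The event $A'$ depends on ranks alone. Inserting $z_1,\dots,z_{2j}$ one at a time among the $w$'s gives $\Prob(A')=(s-1)_j(a+j-1)_j/(n)_{2j}$, and the claim follows.
\end{proof}

\begin{crlry}\label{extra}
Let $z$ be as above. Let $s\geq2$, $\Lambda\geq3$, $L\geq1$ and $q$ be integers with $s\Lambda^L\leq q\leq n$, and let $N=\#\{i:z_i>z_{[s]}+(z_{[s]}-z_{[q]})/L\}$. Then
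\[
\E N\leq\frac{sL}{\Lambda-2},\qquad \Prob(N\geq j)\leq L\Big(\frac{2es}{j(\Lambda-2)}\Big)^j\quad(j=1,2,\dots).
\]
\end{crlry}
\begin{proof}
One of the $L$ spacings $z_{[a]}-z_{[\Lambda a]}$, $a=s,s\Lambda,\dots,s\Lambda^{L-1}$, is at most $(z_{[s]}-z_{[q]})/L$. So $N$ is at most the largest of the $L$ corresponding counts in Lemma \ref{key}. The ratio in that lemma is at most $1/(\Lambda-2)$ for $j=1$ and at most $2/(\Lambda-2)$ for $j<s$. Now use a union bound, $\binom{s-1}j\leq(es/j)^j$ and $N<s$.
\end{proof}

Put $\ell=\log(1/p)$, $\delta=\delta_0/\delta_A$ and
\begin{equation}\label{beta}
\beta=\Prob\big(\epsilon_{[m+1-\lceil mp\rceil]}\leq\xi_1+\epsilon_1\leq\epsilon_{[\lceil mp\rceil]}\big).
\end{equation}
This is the chance that a signal falls between the empirical $p$ and $1-p$ quantiles of the noise. All parameters, including $f$ and $\gamma$, may change with $m$.

\begin{asmtn}\label{A}
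For some constant $M\geq1$, as $m\to\infty$: (1) $p\to0$ and $mp\geq1/M$; (2) $|x|\gamma(x)\leq M$ for all $x$; (3) $\log\delta=o(\ell)$; (4) $\liminf\beta>0$.
\end{asmtn}

Condition (1) covers both sparsity regimes of \cite{RB}. Condition (2) holds with $M=1$ for every density unimodal at zero, whatever its scale or tails. Condition (4) includes the verge of detectability of \cite{Bogdan}. Indeed, in the model of \cite{RB} with $\sigma^2=\sigma_\epsilon^2(1-\rho)+\sigma_0^2$ and $2\sigma^2\ell/\tau^2\to C_*\in(0,\infty)$, we have $\beta\to2\Phi(\sqrt{C_*})-1$.

Below, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

\section{Asymptotic Bayes Optimality under Sparsity (ABOS):}\label{s3}
Fix a level $\alpha\in(0,1/2]$. For $s=2,4,8,\dots$ let $d_s=\lfloor\log_2(m/(4s))\rfloor$. When $d_s\geq10$, put
\[
\Lambda_s=\lceil d_s^3/(8\alpha)\rceil,\qquad L_s=\lfloor d_s/\log_2\Lambda_s\rfloor .
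\]
Call $s$ \emph{admissible} if $d_s\geq10$ and $L_s\geq1$. Sums over $s$ run over admissible values.

\begin{defn}[The fence rule]
For each admissible $s$, form the fence
\[
t_s=X_{[s]}+\frac{X_{[s]}-X_{[\lceil3m/4\rceil]}}{L_s}.
\]
The fence is \emph{active} if at least $s/4$ observations exceed it. Reject every $H_{0i}$ for which $X_i$ exceeds an active fence. Do the same with $-X$ in place of $X$, and take the union of the two rejection sets.
\end{defn}

The only inputs are $X$ and $\alpha$, and the cost is that of sorting $X$.

\begin{thm}\label{main}
Let the noise have any Schur-concave density. Suppose that $1/(Mm)\leq p\leq1/3$, $|x|\gamma(x)\leq M$ and $\alpha\delta\leq\ell$. Put
\[
\eta=\frac{\log\ell+|\log\delta|+\log(1/\alpha)}{\ell}.
\]
There are $c_0,C>0$, depending only on $M$, such that if $\eta\leq c_0$, then
\[
mp\delta_A(\beta-C\eta)\ \leq\ \Risk_{opt}\ \leq\ \Risk_{fence}\ \leq\ mp\delta_A(\beta+C\eta).
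\]
\end{thm}
\begin{proof}
Taking $c_0$ small makes $\ell$ and $m$ as large as needed. Put
\[
k=\lceil mp\ell\rceil,\qquad n=\lceil k(2+1/\delta)\rceil,\qquad q=\lceil7m/8\rceil .
\]
Then
\begin{equation}\label{sizes}
2k\leq n\leq8mp\,e^{\eta\ell}\leq m\sqrt p/8,\qquad \Prob(K>k\mid\theta_1=1)\leq\frac{1+mp}{k}\leq\frac C\ell .
\end{equation}
Define $T=\epsilon_{[n]}$, $T'=\epsilon_{[m+1-n]}$, $Q=\epsilon_{[q]}$, $B=T-Q$ and
\[
\beta_1=\Prob(T'\leq\xi_1+\epsilon_1\leq T).
\]
We first prove the theorem with $\beta_1$ in place of $\beta$.

\medskip\noindent\emph{Step 1: the oracle.} Reveal to the oracle the ordered values of $\mu$. This can only lower its risk. Let $\mathcal G$ be the information it now has. Each arrangement $\nu$ of these values has posterior weight proportional to $f(X-\nu)$.

Suppose that $X_j\geq X_i$ and $\nu_i>0\geq\nu_j$. Exchanging $\nu_i$ and $\nu_j$ changes $X-\nu$ by a move of the form \eqref{pinch} with $h=\nu_i-\nu_j$, so the weight does not decrease. Therefore $\Prob(\mu_j>0\mid\mathcal G)\geq\Prob(\mu_i>0\mid\mathcal G)$. Summing over such $j$,
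\[
\Prob(\mu_i>0\mid\mathcal G)\leq\frac{\#\{j:\mu_j>0\}}{\#\{j:X_j\geq X_i\}} .
\]
The mirror bound holds for negative effects.

If $K\leq k$ and $T'\leq X_i\leq T$, then at least $n-k\geq k(1+1/\delta)$ observations lie weakly on each side of $X_i$. In that case $\Prob(\theta_i=1\mid\mathcal G)\leq\delta/(1+\delta)$. The Bayes rule rejects only when this probability exceeds $\delta/(1+\delta)$, so it accepts $H_{0i}$. By \eqref{sizes},
\begin{equation}\label{lower}
\Risk_{opt}\geq mp\delta_A(\beta_1-C/\ell).
\end{equation}

\noindent\emph{Step 2: false rejections.} The next lemma uses no other assumption of the theorem.

\begin{lma}\label{false}
Suppose that the set of true nulls is fixed, has at least $m/2$ elements, and that its statistics have a Schur-concave joint density. Let $V_s$ count the null statistics above $t_s$. Then, whatever the other statistics are,
\[
\E V_s\leq\frac{9\alpha s}{8d_s^2},\qquad \E\big[V_s1\{V_s\geq s/8\}\big]\leq\frac{C\alpha s}{d_s^2}e^{-s/8}.
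\]
\end{lma}
\begin{proof}
Let $z$ be the vector of null statistics. Clearly $X_{[s]}\geq z_{[s]}$. At least $m/4$ of the top $\lceil3m/4\rceil$ observations are null, so $X_{[\lceil3m/4\rceil]}\leq z_{[\lceil m/4\rceil]}$. Hence
\[
t_s\geq z_{[s]}+(z_{[s]}-z_{[\lceil m/4\rceil]})/L_s .
\]
Corollary \ref{extra} applies because $s\Lambda_s^{L_s}\leq s2^{d_s}\leq m/4$. Since $\Lambda_s\geq250$,
\[
\frac{L_s}{\Lambda_s-2}\leq\frac{d_s}{7.9}\cdot\frac{250}{248}\cdot\frac{8\alpha}{d_s^3}\leq\frac{9\alpha}{8d_s^2}.
\]
This gives the first bound. For the second take $j=\lceil s/8\rceil$. As $16e/(\Lambda_s-2)\leq1/e$, we get $\Prob(V_s\geq j)\leq16eL_s(\Lambda_s-2)^{-1}e^{1-j}$. Also $V_s<s$.
\end{proof}

If $s>8K$, the fence $t_s$ can be active only when $V_s\geq s/8$. Apply the lemma conditionally on $\theta$, to both tails. This gives
\[
\E V\leq m\Prob(K>m/2)+C\alpha\sum_s\frac{s}{d_s^2}\big(\Prob(K\geq s/8)+e^{-s/8}\big).
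\]
Since $\E K^2\leq C(mp)^2$, the first term is at most $Cmp^2$ and the bracket is at most $C\min\{1,(mp/s)^2\}$. For $s\leq m\sqrt p$ we have $d_s\geq\ell/2$, so these $s$ contribute at most $Cmp/\ell^2$ to the sum. The others contribute at most $Cmp\sqrt p$. Using $\alpha\delta\leq\ell$ and $\delta\leq p^{-1/2}$,
\begin{equation}\label{typeI}
\delta\,\E V\leq Cmp\,(\delta p+\alpha\delta/\ell^2)\leq Cmp/\ell .
\end{equation}

\noindent\emph{Step 3: few signals fall just above $T$.}

\begin{lma}\label{zone}
For every $\zeta>0$, $\ \Prob(T<\xi_1+\epsilon_1\leq T+\zeta B)\leq(2M+18)\zeta+n/m$.
\end{lma}
\begin{proof}
Given $\epsilon$, the part of the event on which $\xi_1>B/2$ has probability at most $2M\zeta$, since $\gamma\leq2M/B$ there. The part on which $\epsilon_1\geq T$ has probability at most $n/m$. Call the remaining part $A$. On $A$ we have $Q+B/2<\epsilon_1<T$.

The event $A$ is symmetric in $\epsilon_2,\dots,\epsilon_m$, and on it exactly $m-q$ of these lie below $Q$. So
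\[
\Prob(A)=\frac{m-1}{m-q}\Prob(A,\ \epsilon_2<Q)\leq9\,\Prob(A,\ \epsilon_2<Q).
\]
On the last event $T=w_n$ and $Q=w_{q-1}$, where $w_1>w_2>\cdots$ are the ordered values of $\epsilon_3,\dots,\epsilon_m$. Put $B'=w_n-w_{q-1}$, and condition on $\xi_1$, $\epsilon_1+\epsilon_2$ and $\epsilon_3,\dots,\epsilon_m$. The event forces $\epsilon_1-\epsilon_2$ to exceed $B'/2$ and to lie in a specified interval of length $2\zeta B'$. By \eqref{pinch}, the conditional density of $\epsilon_1-\epsilon_2$ is even and unimodal, so it is at most $1/B'$ beyond $B'/2$. The conditional probability is thus at most $2\zeta$.
\end{proof}

\noindent\emph{Step 4: missed signals.} Put
\[
\Lambda_0=\lceil n\ell^2/(mp)\rceil+2,\qquad L_0=\lfloor\log(q/n)/\log\Lambda_0\rfloor .
\]
By \eqref{sizes}, $\log\Lambda_0\leq C\eta\ell$ and $\ell/2\leq\log(q/n)\leq\ell$. So $1\leq c/\eta\leq L_0\leq\ell$. Let $u_1=T+B/L_0$ and $N_0=\#\{i:\epsilon_i>u_1\}$. Corollary \ref{extra}, applied to $\epsilon$, gives
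\begin{equation}\label{N0}
\E N_0\leq mp/\ell .
\end{equation}
Every power of two $s\in[2,m\sqrt p]$ has $d_s\geq\ell/2$, so it is admissible and $1/L_s\leq C\eta$. Define
\[
\zeta=\frac1{L_0}+2\max_{s\leq m\sqrt p}\frac1{L_s}\leq C\eta,\qquad u_2=T+\zeta B .
\]
Let $S$ count the signals with $X_i\in(T,u_2]$. By Lemma \ref{zone} and \eqref{sizes}, $\E S\leq Cmp\eta$. Let $r=\#\{i:X_i>u_2\}$ and $r'=\#\{i:u_1<X_i\leq u_2\}$, so that $r'\leq S+N_0$.

Suppose that $K\leq k$. We claim that at most $S+N_0$ signals above $u_2$ are missed. This is clear if $r\leq r'$. It is also clear if $r>2k$, since then $N_0\geq r-K>K$.

In the remaining case $r'<r\leq2k$. Let $s$ be the power of two with $2r\leq s<4r$. Then $s\leq m\sqrt p$. Fewer than $s$ observations exceed $u_1$, so $X_{[s]}\leq u_1$. Also $X_{[\lceil3m/4\rceil]}\geq\epsilon_{[\lceil3m/4\rceil+k]}\geq Q$. Therefore
\[
t_s\leq u_1+(u_1-Q)/L_s\leq u_1+2B/L_s\leq u_2 .
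\]
At least $r>s/4$ observations exceed this fence. It is active, and every observation above $u_2$ is rejected. This proves the claim.

Thus at most $2S+N_0+K1\{K>k\}$ signals above $T$ are missed. The same argument applies below $T'$. By \eqref{sizes} and \eqref{N0},
\begin{equation}\label{typeII}
\E W\leq mp(\beta_1+C\eta).
\end{equation}

\noindent\emph{Step 5: from $\beta_1$ to $\beta$.} By \eqref{N0} and Markov's inequality, $T\leq\epsilon_{[\lceil mp\rceil]}\leq u_1$ with probability at least $1-1/\ell$, and likewise in the lower tail. Lemma \ref{zone} then gives $0\leq\beta-\beta_1\leq C\eta$. The theorem follows from \eqref{lower}, \eqref{typeI} and \eqref{typeII}.
\end{proof}

\begin{crlry}\label{abos}
Under Assumption \ref{A}, $\Risk_{opt}=(1+o(1))mp\delta_A\beta$. The fence rule is ABOS for every sequence of Schur-concave noise densities, provided $\alpha\delta\leq\ell$ and $\log\alpha=o(\ell)$. The level $\alpha=\min(1/2,1/\delta)$ always qualifies. If $\delta$ is bounded, so does any fixed $\alpha\leq1/2$.
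\end{crlry}

Theorem \ref{main} is uniform in $f$, so it can be applied conditionally on any latent variable of the noise given which the density remains Schur-concave. The conclusion therefore also holds against an oracle that observes the common factor, which is the benchmark in \cite{RB}.

For fixed $\alpha$ and $\delta$, the excess risk is $O(mp\delta_A\log\ell/\ell)$. No rule has a better uniform rate, even for independent noise with $p$ and $\gamma$ known.

\begin{thm}\label{rate}
Let $p=1/m$, $\delta_0=\delta_A=1$ and $\gamma=N(0,\ell^2)$. For all large $m$ there are two iid log-concave noise laws such that every rule has $\Risk-\Risk_{opt}\geq c\,mp\log\ell/\ell$ under at least one of them.
\end{thm}
\begin{proof}
Let $f_1$ be the standard exponential density and let $f_2$ be $f_1$ conditioned on $[0,\ell]$. Put $g_j=f_j*\gamma$ and $h_j=(1-p)f_j+pg_j$. In model $j$, the oracle is $\phi_i^j=1\{pg_j(x_i)>(1-p)f_j(x_i)\}$, and a rule $\phi$ has excess risk
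\[
\sum_i\int|\phi_i-\phi_i^j|\,\big|(1-p)f_j(x_i)-pg_j(x_i)\big|\prod_{l\neq i}h_j(x_l)\,dx .
\]
On $J=(\ell,\ell+\frac12\log\ell)$ we have $c/\ell\leq g_j\leq1/\ell$, $f_1\geq p/\sqrt\ell$ and $f_2=0$. So for $x_i\in J$ the two oracles disagree, and the second factor of the integrand is at least $cp/\ell$ in both models. Moreover $h_1\geq(1-1/m)h_2$, whence $\prod_{l\neq i}h_1(x_l)\geq e^{-1}\prod_{l\neq i}h_2(x_l)$. The two excess risks therefore add up to at least $e^{-1}m|J|cp/\ell$.
\end{proof}

\section{ABOS with FDR control:}\label{s4}
The fence rule also has a frequentist guarantee, which needs neither the prior nor a limit. As in \cite{BY}, the level is spread over the possible numbers of rejections.

\begin{thm}\label{fdr}
Suppose that a fixed set of at least $m/2$ hypotheses is null, and that the null statistics have a Schur-concave joint density. The other statistics may be arbitrary and may depend on the null ones. Then the fence rule satisfies $FDR=\E[V/\max(R,1)]\leq\alpha$.
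\end{thm}
\begin{proof}
If $t_s$ is active, then $R\geq s/4$. So each tail contributes at most $\sum_s4V_s/s$ to $V/\max(R,1)$. The integers $d_s$ are distinct and at least $10$. Lemma \ref{false} gives
\[
FDR\leq2\cdot4\cdot\frac{9\alpha}8\sum_{d\geq10}d^{-2}\leq\alpha .\qedhere
\]
\end{proof}

\subsection{Optimality among rules controlling the Bayesian FDR:}
In the model of Section \ref{s2}, put $BFDR=\E V/\E R$ and call $1-\E W/(mp)$ the power of a rule.

\begin{crlry}
Let $1/(Mm)\leq p\leq1/3$ and $|x|\gamma(x)\leq M$. Consider any rule with $BFDR\leq1/2$, possibly depending on $f$, $p$ and $\gamma$. Its power exceeds that of the fence rule by at most $C\log(\ell/\alpha)/\ell$.
\end{crlry}
\begin{proof}
Such a rule has $\E V\leq\E(R-V)\leq mp$. With $\delta_A=1$ and $\delta_0=1/\ell$, it therefore has $\E W\geq\Risk_{opt}-mp/\ell$. Apply Theorem \ref{main} with these losses. If $\eta>c_0$, the claim is trivial.
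\end{proof}

\subsection{ABOS of $BH$:}
We now return to the procedure of \cite{RB}. Let the noise density be exchangeable and log-concave. Put $Y_i=\epsilon_i-\bar\epsilon$, and choose units so that $\Var Y_1=1$. Suppose that the distribution function $F$ of $Y_1$ is known. By \emph{centred $BH$} we mean $BH$ at level $\alpha$ applied to
\[
P_i=2\min\{F(U_i),1-F(U_i)\},\qquad U_i=X_i-\bar X=Y_i+\mu_i-\bar\mu .
\]

\begin{thm}\label{bh}
Let Assumption \ref{A} hold, with $\E\xi_1=0$, $\E\xi_1^2\leq m^{o(1)}$ and $\log(mp)/\log m\to C_p$. Let $\alpha\leq0.05$, $\alpha\delta\to0$ and $\log\alpha=o(\ell)$.
\begin{enumerate}
\item[(i)] If $C_p>1/2$, centred $BH$ is ABOS.
\item[(ii)] If $C_p>0$ and $\lambda:=-\log\min\{F(-\log^2m),1-F(\log^2m)\}\leq m^{o(1)}$, it is ABOS.
\item[(iii)] If $C_p<1/2$ and the $\epsilon_i$ are iid exponential, then $\Risk_{BH}/\Risk_{opt}\to\infty$.
\end{enumerate}
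\end{thm}

Part (ii) covers iid Subbotin errors $Z_i$ of fixed index at least one, since $\Prob(Y_1>t)\geq\frac12\Prob(Z_1>2t)$ for $t>0$. A common factor may be added, because it changes neither $U$ nor $\beta$.

\begin{proof}
We need a variance bound for $N(t)=\#\{i:Y_i>t\}$. Its proof follows the method of Klartag \cite{Klartag} and of Barthe and Cordero-Erausquin \cite{BCE}. For approximate independence of log-concave coordinates in general, see \cite{AL}.

\begin{lma}\label{var}
For every $t$, $\Var N(t)\leq m$ and $\int_t^\infty\Var N(x)\,dx\leq m\,\E[|Y_1-Y_2|1\{Y_1>t\}]$.
\end{lma}
\begin{proof}
The vector $Y$ has a log-concave density on $H=\{y:\sum y_i=0\}$. Let $\|g\|_{-1}$ be the supremum of $\E[g(Y)\phi(Y)]$ over locally Lipschitz, square integrable $\phi$ with $\E|\nabla\phi(Y)|^2\leq1$. Proposition 10 of \cite{BK} states that
\[
\Var G(Y)\leq\sum_v\|\partial_vG\|_{-1}^2 .
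\]
Here $v$ runs over an orthonormal basis of $H$, $G$ is locally Lipschitz, $G$ and $\nabla G$ are square integrable, and $\E\nabla G(Y)=0$.

Take $G$ symmetric, smooth and compactly supported. Symmetry gives $\E\nabla G(Y)=0$. Let $v_{ij}$ be the unit vector with entries $2^{-1/2}$ and $-2^{-1/2}$ in places $i$ and $j$. The sum above is the trace of a quadratic form, and $\frac2m\sum_{i<j}v_{ij}v_{ij}'$ is the identity on $H$. By symmetry the sum equals $(m-1)\|\partial_{v_{12}}G\|_{-1}^2$.

Write $(Y_1,Y_2)=(y+D,y-D)$. Given $y,Y_3,\dots,Y_m$, the density of $D$ is even and unimodal. So we can introduce a random radius $\varrho$, conditionally on which $D$ is uniform on $[-\varrho,\varrho]$. Let $Y^*$ be $Y$ with $D$ replaced by $\varrho$. As $G$ takes the same value at $D=\pm\varrho$, integration by parts gives
\[
\E[\partial_{v_{12}}G(Y)\,\phi(Y)]=\E[(G(Y^*)-G(Y))\,\partial_{v_{12}}\phi(Y)].
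\]
Hence $\Var G(Y)\leq(m-1)\E(G(Y^*)-G(Y))^2$. This extends to bounded symmetric Borel $G$, by approximation in $L^2$ of the symmetrised sum of the laws of $Y$ and $Y^*$.

For $G=N(x)$ the difference is at most one in absolute value, which gives the first bound. For almost every $x$ it is nonzero with conditional probability $(|x-y|/\varrho)1\{|x-y|<\varrho\}$. The integral of this over $x>t$ is the conditional mean of $2|D|1\{y+D>t\}$, which gives the second.
\end{proof}

We use the standard facts $F'\leq1$, $F'(x)\leq Ce^{-c|x|}$ and $1/e\leq F(0)\leq1-1/e$ for a standardised log-concave law. Let $a(u)$ be the upper $u$-quantile of $F$. Statements made for the upper tail also hold for the lower one. By Corollary \ref{abos}, for (i) and (ii) it suffices to show that $\delta\E V=o(mp)$ and $\E W\leq mp(\beta+o(1))$.

In case (ii), put $h=1/(2\lambda)$. The hazard rate of $F$ is nondecreasing, so it is at most $\lambda$ up to the point $\log^2m-1$. For $m^{-2}\leq u\leq1/10$ we have $a(u)\leq C\log m$. By Lemma \ref{var} and the exponential tail of $Y_1-Y_2$, there is $t\in[a(u)-2h,a(u)-h]$ with
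\begin{equation}\label{goodt}
mu\leq\E N(t)\leq e\,mu,\qquad\Var N(t)\leq C\lambda\,mu\log m .
\end{equation}

\noindent\emph{False rejections.} Condition on $\mu$. Let $D_r$ count the $i$ for which $Y_i-\bar\mu$ has two-sided $p$-value at most $\alpha r/m$. If $R\leq r$, then $V\leq D_r$. Choose $r_0\geq2K+1$ and put $r_j=2^jr_0$. If $r_{j-1}<R\leq r_j$, then $r_j\geq V\geq R-K\geq r_j/4$. Therefore
\[
\E[V\mid\mu]\leq\E[D_{r_0}\mid\mu]+\sum_{j\geq1,\ r_j\leq2m}r_j\,\Prob(D_{r_j}\geq r_j/4\mid\mu).
\]

In case (i), take $r_0=2K+\sqrt m+10m|\bar\mu|$. For $r\geq r_0$, $D_r$ has conditional mean at most $\alpha r+m|\bar\mu|\leq0.15r$ and variance at most $4m$. Chebyshev's inequality gives
\[
\E V\leq2\alpha mp+C\sqrt m+C\sqrt{mp\,\E\xi_1^2}.
\]

In case (ii), take $r_0=2K+1$. The event $|\bar\mu|>h$ contributes at most $p\,\E\xi_1^2/h^2\leq m^{o(1)}$ to $\E V$. Off this event, \eqref{goodt} with $u=\alpha r/(2m)$ bounds $D_r$ by a count with mean at most $e\alpha r\leq0.14r$ and variance at most $C\lambda r\log m$. So $\E V\leq C\alpha mp+m^{o(1)}$. In both cases $\delta\E V=o(mp)$.

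\medskip\noindent\emph{Missed signals.} If at least $mp/\ell$ of the $P_i$ are at most $\alpha p/\ell$, then $BH$ rejects them all. Hence
\[
\E W\leq mp/\ell+mp\,\Prob(P_1>\alpha p/\ell\mid\theta_1=1).
\]
The last event confines $\xi_1+Y_1-\bar\mu$ to an interval with upper end $a(\alpha p/(2\ell))$. Since $\log(1-F)$ is concave, this end is $(1+o(1))a(6p)$. Also $a(6p)\geq1/4$ eventually, and $\bar\mu\to0$ in probability given $\theta_1=1$.

On the other hand, $Y_{[\lceil mp\rceil]}\geq a(6p)$ with probability tending to one. This follows from Chebyshev's inequality, applied to $N(a(2p))$ in case (i) and to \eqref{goodt} with $u=2p$ in case (ii). Finally, $\gamma$ and $F'$ are both at most $C/|x|$, and hence so is the density of $\xi_1+Y_1$. Changing the ends of the interval by factors $1+o(1)$ thus changes its probability by $o(1)$. We obtain $\Prob(P_1>\alpha p/\ell\mid\theta_1=1)\leq\beta+o(1)$, which proves (i) and (ii).

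\medskip\noindent\emph{Part (iii).} Rescale so that the $\epsilon_i$ have mean one. Put $x=2\sqrt{\log(16/\alpha)}=o(\sqrt{\log m})$ and $t=-1-x/\sqrt m$. Conditioning on $\epsilon_2,\dots,\epsilon_m$, and using $z_+\leq e^{\kappa z}/\kappa$ with $\kappa=x\sqrt m/2$, we get
\[
F(t)\leq2\,\E\Big(\frac1m\sum_{i\geq2}\epsilon_i+t\Big)_+\leq\frac{4e^{-x^2/4}}{\sqrt m}=\frac{\alpha}{4\sqrt m}.
\]
By the Berry--Esseen theorem, the event $\bar\epsilon>1+(x+2)/\sqrt m$ has probability $m^{-o(1)}$. The event $|\bar\mu|\leq m^{-1/2}$ is independent of it and has probability at least $1-p\,\E\xi_1^2\to1$. Except with probability $e^{-c\sqrt m}$, at least $\sqrt m/2$ nulls have $\epsilon_i\leq m^{-1/2}$.

When all three events occur, these nulls have $U_i\leq t$ and so $P_i\leq\alpha/(2\sqrt m)$. Then $BH$ rejects them all. Thus $\delta\E V\geq m^{1/2-o(1)}$, while $\Risk_{opt}\leq mp\delta_A$.
\end{proof}

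\section{Discussion:}\label{s5}
Property \eqref{pinch} alone does the work of the Gaussian decomposition. It confines the oracle's rejections to extreme order statistics, and it keeps the tail of the realised noise light enough for signals to be recognised without a null model. The marginal law may still have heavy tails, as for the multivariate Cauchy distribution.

Some shape restriction is needed for the signals to be identifiable. If three independent copies of $\mu$ are added to white normal noise, the signal can be taken to be their sum, or the first copy with the other two counted as iid noise. Our results do not conflict with the impossibility theorem of \cite{RV}, which allows arbitrary alternatives and asks for a finer comparison with the oracle $BH$ procedure.

The results have three limitations. First, the constants in the fence rule are conservative. At $\alpha=0.1$ no scale is admissible until $m=2^{14}$, and convergence to the oracle risk is logarithmic, so a practical version would need sharper calibration. Second, we require $\log\delta=o(\ell)$, whereas \cite{Bogdan,RB} allow more extreme loss ratios for a known normal null. Third, Theorem \ref{rate} proves the rate optimal only at $p=1/m$, and Theorem \ref{bh} does not settle the boundary $C_p=1/2$ or the case $C_p=0$ of part (ii).

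\end{document}
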